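\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}

\title{\textsf{The limits of Meshulam's boundedness result in Hilbert space:
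critical relaxation parameters and the optimal regularity exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
\noindent
Bauschke and Tung recently carried a theorem of Meshulam over to Hilbert space: if the linear subspaces parallel to finitely many closed affine subspaces are innately regular, then, for every relaxation parameter in $]0,2[$, relaxed projections applied in any order have bounded orbits.

We give two constructions that mark the limits of this result. Without innate regularity, its conclusion can hold for some parameters and fail for others. The possible sets of parameters for which it holds are exactly the empty set and the subintervals of $]0,2[$ that contain $]0,1]$. Three pairwise regular subspaces suffice to realize all of these sets, and two subspaces do not. In particular, projections may stay bounded in every order while cyclic over-relaxed projections tend to infinity, however slight the over-relaxation. For $\ell$ innately regular subspaces with regularity constant $\kappa$, and with $\ell$ and the parameter fixed, we lower the known bound from order $\kappa^{\ell(\ell-1)}$ to order $\kappa^{\ell-1}$, and we show by example that the exponent $\ell-1$ is optimal.
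\end{abstract}

\section{Introduction}

We work in the following setting:
\begin{equation}
\boxed{\ \text{$\cA=\{A_1,\dots,A_\ell\}$ consists of closed affine subspaces of a real Hilbert space $X$,}\ }
\end{equation}
and we write
\begin{equation}
\boxed{\ L_i:=A_i-A_i\quad\text{and}\quad\tau(\cA):=\max_i\norm{P_{A_i}0}.\ }
\end{equation}
Here $P_A$ is the projector onto $A$, and its relaxation is $R_{A,\lambda}:=(1-\lambda)\Id+\lambda P_A$. A \emph{$\lambda$-orbit} is a sequence satisfying $x_{n+1}=R_{A_{i_n},\lambda}x_n$, with no restriction on the indices $i_n$. For $\lambda\in\left]0,2\right[$, set
\begin{equation}
\boxed{\ \rho_\cA(\lambda):=\sup\menge{\norm{x}}{\text{$x$ lies on a $\lambda$-orbit starting at $0$}}\ }
\end{equation}
and
\begin{equation}
\boxed{\ \Lambda(\cA):=\menge{\lambda\in\left]0,2\right[}{\rho_\cA(\lambda)<+\infty}.\ }
\end{equation}
Then $\lambda\in\Lambda(\cA)$ if and only if all $\lambda$-orbits are bounded (see Lemma~\ref{l:radius}).

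In Euclidean space, Aharoni, Duchet, and Wajnryb \cite{ADW} showed that orbits of projections are bounded. Meshulam \cite{Meshulam} found a short proof, and he recorded Aharoni's observation that it also covers relaxed projections. The Hilbert space version below is due to Bauschke and Tung \cite[Section~4]{BT}; its hypothesis is recalled in Definition~\ref{d:regular}.

\begin{fact}[Bauschke--Tung]\label{f:BT}
If $\{L_1,\dots,L_\ell\}$ is innately regular, as is always the case when $\dim X<+\infty$, then $\Lambda(\cA)=\left]0,2\right[$.
\end{fact}

The hypothesis cannot simply be dropped: two affine subspaces constructed by Bauschke and Borwein \cite[Example~4.3]{BB} have unbounded alternating projections (see \cite[Example~4.2]{BTpoly}). For that pair, $\Lambda(\cA)=\varnothing$. Thus the parameter makes no difference either in Fact~\ref{f:BT} or in this counterexample, and one may suspect that bounded orbits of projections always force bounded orbits of relaxed projections.

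The proof of Fact~\ref{f:BT}, which builds on estimates of G\"unt\"urk and Thao \cite{GT}, also provides a recursively defined bound on $\rho_\cA(\lambda)$ in terms of a regularity constant $\kappa$. For fixed $\ell$ and $\lambda$, this bound has order $\kappa^{\ell(\ell-1)}\tau(\cA)$. Reem and Censor \cite{RC} have since treated perturbed and string-averaged iterations; their results for affine subspaces inherit both the hypothesis and the constant.

\emph{Our aim is to determine which sets $\Lambda(\cA)$ occur when innate regularity fails, and which power of $\kappa$ is needed when it holds.}

The first question is answered by Theorem~\ref{t:main}: the sets that occur are
\begin{equation}\label{e:list}
\varnothing,\qquad \left]0,\lambda_0\right]\ \ (1\leq\lambda_0<2),\qquad \left]0,\lambda_0\right[\ \ (1<\lambda_0\leq2).
\end{equation}
Each is realized by three affine subspaces such that every pair $\{L_i,L_j\}$ is regular, and such that for $\lambda\in\left]0,2\right[\smallsetminus\Lambda(\cA)$ even the cyclic iterates tend to infinity in norm. The suspicion above is therefore false. We know of no earlier collection with $\varnothing\neq\Lambda(\cA)\neq\left]0,2\right[$, and none exists with two members (Proposition~\ref{p:two}). The difficulty is that \emph{all} orders must be controlled below $\lambda_0$, while one order must diverge immediately above it. We achieve this with finite-dimensional triples for which the cyclic order is essentially the worst one.

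The second question is answered by Theorem~\ref{t:sharp}. For $\ell\geq2$, $\kappa\geq26$, and $\lambda\in\left[1,2\right[$, the supremum of $\rho_\cA(\lambda)$ over collections of $\ell$ subspaces with regularity constant at most $\kappa$ and $\tau(\cA)\leq1$ lies between
\begin{equation}
2\Big(\frac{\kappa}{26}\Big)^{\ell-1}\quad\text{and}\quad\Big(\frac{4\lambda}{2-\lambda}\Big)^{\ell}\kappa^{\ell-1}.
\end{equation}

Section~\ref{s:aux} collects preliminaries, and Section~\ref{s:upper} contains an upper bound on which both theorems rely. The two constructions occupy Sections~\ref{s:critical} and~\ref{s:sharp}. Section~\ref{s:final} deals with pairs of subspaces, block Kaczmarz methods, and the length of trajectories. For background on nonexpansive operators, see \cite{BC}.

\section{Auxiliary results}\label{s:aux}

We abbreviate
\begin{equation}
\boxed{\ \gamma(\lambda):=\frac{\lambda}{2-\lambda},\ }
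\end{equation}
which defines an increasing bijection from $]0,2[$ onto $]0,+\infty[$ with $\gamma(1)=1$. The distance function of a set $C$ is $d_C$. If $L$ is a closed linear subspace and $a\in L^\perp$, then
\begin{equation}\label{e:basic}
R_{a+L,\lambda}x=R_{L,\lambda}x+\lambda a
\quad\text{and}\quad
\norm{R_{L,\lambda}x}^2=\norm{x}^2-\lambda(2-\lambda)d_L^2(x).
\end{equation}
For $I\subseteq\{1,\dots,\ell\}$, put $L_I:=\bigcap_{i\in I}L_i$ (so $L_\varnothing=X$), $d_I:=d_{L_I}$, and $d_i:=d_{L_i}$.

\begin{definition}[regularity]\label{d:regular}
The subcollection $\{L_i\}_{i\in I}$ is \emph{regular} if $d_I\leq C\max_{i\in I}d_i$ for some constant $C$, and $\{L_1,\dots,L_\ell\}$ is \emph{innately regular} if this is so for all nonempty $I$. The \emph{regularity constant} $\kappa(\cA)$ is the infimum of all $\kappa\geq1$ such that
\begin{equation}
(\forall I,J\subseteq\{1,\dots,\ell\})\quad d_{I\cup J}\leq\kappa\max\{d_I,d_J\}.
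\end{equation}
\end{definition}

The number $\kappa(\cA)$ is the best value of the constant called $\kappa_*$ in \cite[Section~3]{BT}. It is finite exactly when $\{L_1,\dots,L_\ell\}$ is innately regular: one implication follows by induction on $|I|$, and the other from $d_i\leq d_I$ for $i\in I$.

\begin{fact}[Baillon--Bruck--Reich]\label{f:BBR}
{\rm\cite[Corollary~2.2]{BBR}}
If $Q\colon X\to X$ is averaged nonexpansive and $\Fix Q=\varnothing$, then $\norm{Q^nx}\to+\infty$ for every $x\in X$.
\end{fact}

This applies to finite compositions of relaxed projectors with parameters in $]0,2[$, because these are averaged (see \cite[Chapter~4]{BC}).

The next lemma is a variant of the convexity argument in \cite[Section~4]{BT}.

\begin{lemma}\label{l:radius}
For $\lambda\in\left]0,2\right[$, let $K_\lambda$ be the closed convex hull of all points on $\lambda$-orbits starting at $0$, so that $\rho_\cA(\lambda)=\sup\norm{K_\lambda}$. Then the following hold:
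\begin{enumerate}
\item $K_\lambda$ is invariant under $P_A$ and $R_{A,\mu}$, for all $A\in\cA$ and $\mu\in[0,\lambda]$.
\item $\rho_\cA$ is nondecreasing on $]0,2[$ and constant on $]0,1]$.
\item If $x_{n+1}=R_{A_{i_n},\lambda_n}x_n$ with $\lambda_n\in[0,\lambda]$, then $\norm{x_n}\leq\norm{x_0}+\rho_\cA(\lambda)$ for all $n$.
\item If $\rho_\cA(\lambda)=+\infty$, then an unbounded $\lambda$-orbit starts at every point of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The operator $R_{A,\lambda}$ is affine and continuous, so it preserves $K_\lambda$. Moreover, $R_{A,\mu}$ is a convex combination of $\Id$ and $R_{A,\lambda}$, and $R_{A,\lambda}^n=P_A+(1-\lambda)^n(\Id-P_A)\to P_A$ pointwise.

(ii): By (i), $K_\mu\subseteq K_\lambda$ whenever $0<\mu\leq\lambda$ or $\mu=1$.

(iii): Apply the same operators to $0$, and use (i) and nonexpansiveness.

(iv): Every finite composition $T$ of the operators $R_{A_i,\lambda}$ satisfies $\norm{Tx}\geq\norm{T0}-\norm{x}$. Hence any finite piece of a $\lambda$-orbit can be continued to a point of arbitrarily large norm. Doing so repeatedly gives an unbounded orbit.
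\end{proof}

\section{An upper bound for orbits}\label{s:upper}

In the following estimate, each regularity constant appears only to the first power, and the translation vectors may change at every step. Both features are needed in Section~\ref{s:critical}. The form of the Lyapunov function is borrowed from the study of polyhedral play operators and Skorokhod maps; see Krej\v{c}\'{\i} \cite{Krejci} and Krej\v{c}\'{\i} and Vladimirov \cite{KV}.

\begin{proposition}\label{p:upper}
Let $\kappa_1:=1$, and suppose that $\kappa_2,\dots,\kappa_\ell\in\left[1,+\infty\right[$ satisfy
\begin{equation}\label{e:levels}
d_{I\cup\{i\}}\leq\kappa_{|I|+1}\max\{d_I,d_i\}\quad\text{whenever $i\notin I$.}
\end{equation}
Let $\lambda\in\left[1,2\right[$ and $\tau\geq0$. Suppose that
\begin{equation}
x_{n+1}=R_{L_{i_n},\lambda_n}x_n+\lambda_na_n,
\quad\text{where $\lambda_n\in[0,\lambda]$, $a_n\in L_{i_n}^\perp$, and $\norm{a_n}\leq\tau$.}
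\end{equation}
Then
\begin{equation}
(\forall\nnn)\quad\norm{x_n}^2\leq\norm{x_0}^2+\big((4\gamma(\lambda))^\ell\kappa_2\cdots\kappa_\ell\,\tau\big)^2.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{e:basic}, we may assume that $\tau>0$. Write $\gamma:=\gamma(\lambda)\geq1$, $r_0:=0$, and $r_k:=(4\gamma)^k\kappa_1\cdots\kappa_k\tau$ for $k\in\{1,\dots,\ell\}$. The convex function
\begin{equation}\label{e:Phi}
\Phi(x):=\max_{I\subseteq\{1,\dots,\ell\}}\big(\norm{P_{L_I}x}^2+r_{|I|}^2\big)
=\norm{x}^2+\max_{I\subseteq\{1,\dots,\ell\}}\big(r_{|I|}^2-d_I^2(x)\big)
\end{equation}
satisfies $\norm{x}^2\leq\Phi(x)\leq\norm{x}^2+r_\ell^2$. It therefore suffices to prove that no step increases $\Phi$. By convexity, we need only consider a step $y=R_{L_i,\lambda}x+\lambda a$, where $a\in L_i^\perp$ and $\norm{a}\leq\tau$. For such a step,
\begin{equation}\label{e:step}
P_{L_i}y=P_{L_i}x\quad\text{and}\quad P_{L_i^\perp}y=(1-\lambda)P_{L_i^\perp}x+\lambda a.
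\end{equation}

Suppose to the contrary that $\Phi(y)>\Phi(x)$. Let $I$ attain the maximum defining $\Phi(y)$, and put $k:=|I|$. If $i\in I$, then $P_{L_I}y=P_{L_I}x$ and so $\Phi(y)\leq\Phi(x)$. Hence $i\notin I$. Comparing $I$ with $\varnothing$ in \eqref{e:Phi} gives $d_I(y)\leq r_k$. Furthermore,
\begin{equation}\label{e:chain}
\norm{x}^2\leq\Phi(x)<\Phi(y)\leq\norm{y}^2+r_k^2,
\end{equation}
so the first identity in \eqref{e:step} yields $d_i(x)\leq d_i(y)+r_k$. The second identity then gives
\begin{equation}
d_i(y)\leq(\lambda-1)\big(d_i(y)+r_k\big)+\lambda\tau,
\quad\text{whence}\quad d_i(y)\leq\gamma(r_k+\tau).
\end{equation}
By \eqref{e:levels}, $d_{I\cup\{i\}}(y)\leq\kappa_{k+1}\gamma(r_k+\tau)\leq r_{k+1}/2$. Using the set $I\cup\{i\}$ in \eqref{e:Phi}, we obtain
\begin{equation}
\Phi(y)\geq\norm{y}^2+\tfrac34r_{k+1}^2>\norm{y}^2+r_k^2,
\end{equation}
which contradicts \eqref{e:chain}.
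\end{proof}

\section{Critical relaxation parameters}\label{s:critical}

In this section, indices in $\{1,2,3\}$ are read modulo $3$.

On the real line, alternating relaxed projections onto the points $1$ and $-1$ have the cycle $\pm\gamma(\lambda)$. We first connect $m$ weakly coupled oscillations of this kind, each driving the next. The amplitude of the last one is tiny, but it depends on $\lambda$ like $\gamma(\lambda)^m$. We then magnify this amplitude. Finally we take a direct sum over $m$, a familiar device for producing irregular examples (compare \cite[Example~4.3]{BB}).

\subsection*{A cascade of oscillations}

\begin{proposition}\label{p:cascade}
Let $m\geq1$ be an integer and let $\alpha\geq0$. Then there exist a Euclidean space $Y$ of dimension $3m$, affine subspaces $B_1,B_2,B_3$ of $Y$ with parallel spaces $M_1,M_2,M_3$, and $v\in M_3$ such that the following hold:
\begin{enumerate}
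\item $d_{B_i}(0)\leq1/m$ for all $i$, and $\norm{P_{M_i}P_{M_j}}\leq1/4$ for $i\neq j$.
\item If $1\leq\gamma(\lambda)\leq m$, then every $\lambda$-orbit $(y_n)_\nnn$ of $\{B_1,B_2,B_3\}$ with $y_0=0$ satisfies
\begin{equation}
(\forall\nnn)\quad\norm{y_n}\leq1/m\quad\text{and}\quad|\scal{v}{y_n}|\leq3\alpha\gamma(\lambda)^m.
\end{equation}
\item If $0<\gamma(\lambda)\leq m$ and $\varepsilon\in\{-1,1\}$, then there are $y^{(1)},y^{(2)},y^{(3)}$ in $Y$ with
\begin{equation}
(\forall i)\quad R_{B_i,\lambda}y^{(i)}=y^{(i+\varepsilon)},\quad\text{and}\quad|\scal{v}{y^{(3)}}|\geq\tfrac12\alpha\gamma(\lambda)^m.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
We denote the standard inner product and norm by a dot and by $|\cdot|$, the entries of $u\in\RR^m$ by $u(j)$, and the standard unit vectors by $e_j$. Set $c:=1/(8m^2)$, and define $\Psi\colon\RR^m\to\RR^m$ by
\begin{equation}\label{e:Psi}
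(\Psi u)(j):=c\big(u(j-1)-u(j+1)\big),\quad\text{where $u(0):=1$ and $u(m+1):=0$.}
\end{equation}
Then $\Psi u=Su+ce_1$, where $S$ is a skew-symmetric matrix of norm at most $2c\leq1/4$.

On $Y:=(\RR^m)^3$, with elements $\xi=(\xi_1,\xi_2,\xi_3)$, define
\begin{equation}
(G\xi)_i:=\xi_i+S\xi_{i-1}-S\xi_{i+1}.
\end{equation}
Since $S$ is skew-symmetric, $G$ is symmetric; also, $|G\xi-\xi|\leq\frac12|\xi|$. Thus $G$ is positive definite. We equip $Y$ with the inner product
\begin{equation}
\scal{\xi}{\xi'}:=\xi\cdot G^{-1}\xi',\quad\text{for which}\quad\norm{\xi}^2\leq2|\xi|^2.
\end{equation}
For $u\in\RR^m$, let $V_iu\in Y$ have component $u$ in position $i$ and components $\pm Su$ in positions $i\pm1$. This is the image under $G$ of the vector with $u$ in position $i$ and zeros elsewhere, so $\scal{\xi}{V_iu}=\xi_i\cdot u$. Consequently,
\begin{equation}\label{e:V}
V_i^*\xi=\xi_i,\qquad V_i^*V_i=\Id,\qquad V_{i\pm1}^*V_i=\pm S.
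\end{equation}
Let $M_i$ be the range of $V_i$; then $P_{M_i}=V_iV_i^*$. Let $b_i\in Y$ have component $0$ in position $i$ and components $\pm ce_1$ in positions $i\pm1$; then $b_i\in M_i^\perp$. Define
\begin{equation}
B_i:=b_i+M_i\quad\text{and}\quad v:=\alpha c^{-m}V_3e_m,\quad\text{so that}\quad\scal{v}{\xi}=\alpha c^{-m}\xi_3(m).
\end{equation}
Because $P_{B_i}\xi=V_i\xi_i+b_i$, we have
\begin{equation}\label{e:update}
(R_{B_i,\lambda}\xi)_i=\xi_i\quad\text{and}\quad
(R_{B_i,\lambda}\xi)_{i\pm1}=(1-\lambda)\xi_{i\pm1}\pm\lambda\Psi\xi_i.
\end{equation}
Below we write $\gamma:=\gamma(\lambda)$.

(i): This follows from $\norm{b_i}\leq2c$ and \eqref{e:V}.

(ii): Put $g:=(1+1/m)\gamma$, so that $cg\leq1/(4m)$. As in the weighted maximum norm argument of Chazan and Miranker \cite{CM}, we use an invariant box, namely
\begin{equation}
D:=\menge{u\in\RR^m}{|u(j)|\leq(cg)^j\text{ for }1\leq j\leq m}.
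\end{equation}
The boundary values in \eqref{e:Psi} obey the same inequalities. Hence, for $u\in D$,
\begin{equation}
|(\Psi u)(j)|\leq c\big((cg)^{j-1}+(cg)^{j+1}\big)=\frac{1+c^2g^2}{g}(cg)^j\leq\frac{(cg)^j}{\gamma}.
\end{equation}
Since $\lambda\geq1$, we have $|1-\lambda|+\lambda/\gamma=1$. By \eqref{e:update}, each $R_{B_i,\lambda}$ maps $D^3$ into itself. Thus $y_n\in D^3$ for all $n$, and therefore
\begin{equation}
\norm{y_n}^2\leq6\sum_{j\geq1}(4m)^{-2j}\leq\frac1{m^2}
\quad\text{and}\quad|\scal{v}{y_n}|\leq\alpha g^m\leq3\alpha\gamma^m.
\end{equation}

(iii): Put $t:=\varepsilon\gamma$ and $\eta_{m+1}:=0$, and define $\eta_j:=t/(1+c^2t\eta_{j+1})$ for $j=m,\dots,1$. By downward induction, $\eta_1,\dots,\eta_m$ have the sign of $t$ and satisfy
\begin{equation}\label{e:eta}
\frac{\gamma}{1+c^2\gamma^2}\leq|\eta_j|\leq\gamma.
\end{equation}
Set $z(j):=c^j\eta_1\cdots\eta_j$; this is consistent with $z(0)=1$ and $z(m+1)=0$. The recursion says that $\eta_j=t(1-c^2\eta_j\eta_{j+1})$, and multiplication by $cz(j-1)$ gives $z=t\Psi z$. Equivalently, $\lambda\Psi z=\varepsilon(2-\lambda)z$.

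Let $y^{(i)}$ have component $-z$ in position $i+\varepsilon$ and component $z$ in the other two positions. By \eqref{e:update}, the components of $R_{B_i,\lambda}y^{(i)}$ in positions $i$, $i+\varepsilon$, and $i-\varepsilon$ are
\begin{equation}
z,\qquad(\lambda-1)z+(2-\lambda)z=z,\qquad(1-\lambda)z-(2-\lambda)z=-z.
\end{equation}
As $i-\varepsilon\equiv i+2\varepsilon$, this vector is $y^{(i+\varepsilon)}$. Finally, \eqref{e:eta} and $c\gamma\leq1/(8m)$ yield
\begin{equation}
|\scal{v}{y^{(3)}}|=\alpha|\eta_1\cdots\eta_m|\geq\alpha\gamma^m(1+c^2\gamma^2)^{-m}\geq\tfrac12\alpha\gamma^m,
\end{equation}
as required.
\end{proof}

\subsection*{Magnifying a linear functional}

The next construction turns the value of $\scal{v}{\cdot}$ into an actual coordinate. It is essential that the constants do not depend on $\norm{v}$, which may be very large.

\begin{proposition}\label{p:magnify}
Let $B_1,B_2,B_3$ be affine subspaces of a Euclidean space $Y$ whose parallel spaces satisfy $\norm{P_{M_i}P_{M_j}}\leq1/4$ for $i\neq j$, and let $v\in M_3$. Then there exist affine subspaces $A_1,A_2,A_3$ of $Y\times\RR^3$ such that the following hold:
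\begin{enumerate}
\item $d_{A_i}(0)=d_{B_i}(0)$ for all $i$, $L_1\cap L_2\cap L_3=\{0\}$, and $d_{\{i,j\}}\leq7\max\{d_i,d_j\}$ for $i\neq j$.
\item Let $\lambda\in\left[1,2\right[$, and let $(x_n)_\nnn$ and $(y_n)_\nnn$ be $\lambda$-orbits of $\{A_1,A_2,A_3\}$ and $\{B_1,B_2,B_3\}$ that start at $0$ and use the same indices. Then
\begin{equation}
(\forall\nnn)\quad\norm{x_n-(y_n,0,0,0)}\leq2^{12}\gamma(\lambda)^3\sup_{k\in\NN}|\scal{v}{y_k}|.
\end{equation}
\item Let $\lambda\in\left]0,2\right[$ and $\varepsilon\in\{-1,1\}$. If $R_{B_i,\lambda}y^{(i)}=y^{(i+\varepsilon)}$ for all $i$, then the points $x^{(i)}:=(y^{(i)},0,0,\scal{v}{y^{(3)}})$ satisfy $R_{A_i,\lambda}x^{(i)}=x^{(i+\varepsilon)}$ for all $i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $x=(y,s_1,s_2,w)$. Set $\theta:=1/(1+\norm{v})$ and $h:=(\theta v,1,1,-\theta)$, so that
\begin{equation}
\scal{h}{x}=s_1+s_2+\theta\big(\scal{v}{y}-w\big)\quad\text{and}\quad2\leq\norm{h}^2\leq3.
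\end{equation}
Define
\begin{equation}
A_i:=\menge{x}{y\in B_i,\ s_i=0}\ \ (i=1,2),\qquad A_3:=\menge{x}{y\in B_3,\ \scal{h}{x}=0}.
\end{equation}
For $i\in\{1,2\}$, the operator $R_{A_i,\lambda}$ applies $R_{B_i,\lambda}$ to $y$, multiplies $s_i$ by $1-\lambda$, and keeps the other two coordinates. Since $v\in M_3$, the vector $h$ is parallel to $B_3\times\RR^3$, and so
\begin{equation}\label{e:R3}
R_{A_3,\lambda}x=(R_{B_3,\lambda}y,s_1,s_2,w)-\lambda\frac{\scal{h}{x}}{\norm{h}^2}h.
\end{equation}

(i): These formulas give $P_{A_i}0=(P_{B_i}0,0,0,0)$. Now let $I\subseteq\{1,2,3\}$ contain two distinct indices $i,j$, fix $x$, and put $\delta:=\max_{k\in I}d_k(x)$. The identity
\begin{equation}
y=(y-P_{M_i}y)+P_{M_i}(y-P_{M_j}y)+P_{M_i}P_{M_j}y
\end{equation}
gives $\norm{y}\leq2\delta+\norm{y}/4$, whence $\norm{y}\leq3\delta$. Next, $|s_k|\leq\delta$ for $k\in I\cap\{1,2\}$. If $3\in I$, then
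\begin{equation}
|s_1+s_2-\theta w|\leq|\scal{h}{x}|+\theta\norm{v}\norm{y}\leq5\delta.
\end{equation}
For $I=\{1,2\}$, $\{1,3\}$, $\{2,3\}$, the space $L_I$ contains $(0,0,0,w)$, $(0,0,\theta w,w)$, $(0,\theta w,0,w)$, respectively. In each case, $d_I^2(x)\leq(9+1+36)\delta^2\leq(7\delta)^2$. For $I=\{1,2,3\}$, we get $\theta|w|\leq7\delta$, and so $\norm{x}^2\leq11\delta^2+49\delta^2/\theta^2\leq(8\delta/\theta)^2$. This proves (i). It also shows that \eqref{e:levels} holds with
\begin{equation}\label{e:kappas}
\kappa_2=7\quad\text{and}\quad\kappa_3=8/\theta.
\end{equation}

(ii): The differences $u_n:=x_n-(y_n,0,0,0)$ satisfy $u_0=0$ and $u_{n+1}=R_{L_{i_n},\lambda}u_n+\lambda a_n$. Here $a_n=0$ if $i_n\neq3$, while \eqref{e:R3} gives $a_n=-\theta\scal{v}{y_n}h/\norm{h}^2\in L_3^\perp$ if $i_n=3$. Apply Proposition~\ref{p:upper} with \eqref{e:kappas} and $\tau:=\theta\sup_k|\scal{v}{y_k}|$. The factor $\theta$ cancels, and $4^3\cdot7\cdot8\leq2^{12}$.

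(iii): All three points have $s_1=s_2=0$, and $\scal{h}{x^{(3)}}=0$. Hence $R_{A_i,\lambda}$ acts on $x^{(i)}$ only by applying $R_{B_i,\lambda}$ to its first component.
\end{proof}

By a \emph{sweep} with parameter $\lambda$, we mean a composition $R_{A_k,\lambda}R_{A_j,\lambda}R_{A_i,\lambda}$ in which $\{i,j,k\}=\{1,2,3\}$.

\begin{corollary}[finite-dimensional building block]\label{c:block}
Let $m\geq1$ be an integer and let $\alpha\geq0$. Then there is a collection $\cA$ of three affine subspaces of $\RR^{3m+3}$ with the following properties:
\begin{enumerate}
\item $\tau(\cA)\leq1/m$, and $d_{\{i,j\}}\leq7\max\{d_i,d_j\}$ for $i\neq j$.
\item If $1\leq\gamma(\lambda)\leq m$, then $\rho_\cA(\lambda)\leq1/m+2^{14}\alpha\gamma(\lambda)^{m+3}$.
\item If $0<\gamma(\lambda)\leq m$, then every sweep with parameter $\lambda$ is a Banach contraction whose fixed point has norm at least $\frac12\alpha\gamma(\lambda)^m$. In particular, $\rho_\cA(\lambda)\geq\frac12\alpha\gamma(\lambda)^m$.
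\end{enumerate}
\end{corollary}
\begin{proof}
Apply Proposition~\ref{p:magnify} to the data from Proposition~\ref{p:cascade}, and identify $Y\times\RR^3$ isometrically with $\RR^{3m+3}$. Items (i) and (ii) follow from the corresponding items of the two propositions.

By \eqref{e:basic}, the linear part of a sweep strictly decreases the norm of every vector outside $L_1\cap L_2\cap L_3=\{0\}$. As the dimension is finite, its operator norm is less than $1$. Every ordering of $\{1,2,3\}$ has the form $(i,i+\varepsilon,i+2\varepsilon)$ with $\varepsilon=\pm1$. The fixed point of the corresponding sweep is thus $x^{(i)}$, and $\norm{x^{(i)}}\geq|\scal{v}{y^{(3)}}|\geq\frac12\alpha\gamma(\lambda)^m$. The iterates of $0$ converge to this point, which gives the bound on $\rho_\cA(\lambda)$.
\end{proof}

\subsection*{Passing to infinite dimensions}

\begin{proposition}\label{p:sum}
Let $(\alpha_m)_{m\geq1}$ be a sequence of nonnegative real numbers, and set
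\begin{equation}
\Sigma(\lambda):=\sum_{m\geq1}\alpha_m^2\gamma(\lambda)^{2m}\in[0,+\infty].
\end{equation}
Then a separable Hilbert space contains a collection $\cA$ of three closed affine subspaces such that $\tau(\cA)\leq2$, every pair $\{L_i,L_j\}$ is regular, and the following hold for $\lambda\in\left]0,2\right[$:
\begin{enumerate}
\item If $\lambda\geq1$ and $\Sigma(\lambda)<+\infty$, then $\rho_\cA(\lambda)<+\infty$.
\item If $\Sigma(\lambda)=+\infty$, then $\norm{Q^nx}\to+\infty$ for every sweep $Q$ with parameter $\lambda$ and every $x$.
\item $\rho_\cA(\lambda)\geq\frac12\alpha_m\gamma(\lambda)^m$ for every integer $m\geq\gamma(\lambda)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cA_m=\{A_{1,m},A_{2,m},A_{3,m}\}$ be given by Corollary~\ref{c:block} with $\alpha=\alpha_m$. In the Hilbert direct sum $X:=\bigoplus_{m\geq1}\RR^{3m+3}$, let $A_i$ be the set of vectors whose $m$th block lies in $A_{i,m}$ for every $m$. Since $\sum_m\tau(\cA_m)^2\leq\sum_mm^{-2}<4$, each $A_i$ is a nonempty closed affine subspace, and $\tau(\cA)\leq2$. The projectors onto $A_i$, $L_i$, and $L_i\cap L_j$ act blockwise. Squaring and summing the distance estimates in Corollary~\ref{c:block}(i) gives $d_{\{i,j\}}^2\leq49(d_i^2+d_j^2)$, so the pairs are regular. The blockwise action also gives
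\begin{equation}\label{e:blocks}
\sup_{m\geq1}\rho_{\cA_m}(\lambda)^2\leq\rho_\cA(\lambda)^2\leq\sum_{m\geq1}\rho_{\cA_m}(\lambda)^2.
\end{equation}

(i): In the last series, the finitely many terms with $m<\gamma(\lambda)$ are finite by Fact~\ref{f:BT}. The remaining terms have a finite sum by Corollary~\ref{c:block}(ii).

(ii): If $Q$ had a fixed point, then by Corollary~\ref{c:block}(iii) its $m$th block would have norm at least $\frac12\alpha_m\gamma(\lambda)^m$ for every $m\geq\gamma(\lambda)$. This is incompatible with $\Sigma(\lambda)=+\infty$. Now apply Fact~\ref{f:BBR}.

(iii): Combine \eqref{e:blocks} with Corollary~\ref{c:block}(iii).
\end{proof}

\begin{theorem}[main result without innate regularity]\label{t:main}
For a subset $\Lambda$ of $]0,2[$, the following are equivalent:
\begin{enumerate}
\item $\Lambda=\Lambda(\cA)$ for some finite collection $\cA$ of closed affine subspaces of a Hilbert space.
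\item $\Lambda$ is empty, or $\Lambda$ is an interval that contains $]0,1]$.
\item There is a collection $\cA$ of three closed affine subspaces of a separable Hilbert space $X$ such that $\Lambda(\cA)=\Lambda$, every pair $\{L_i,L_j\}$ is regular, and
\begin{equation}
(\forall x\in X)\quad\norm{Q^nx}\to+\infty
\end{equation}
for every sweep $Q$ whose parameter lies in $\left]0,2\right[\smallsetminus\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{l:radius}(ii) shows that (i) implies (ii), and (iii) clearly implies (i). Assume (ii). Then $\Lambda$ is one of the sets in \eqref{e:list}, and we put
\begin{equation}
\alpha_m:=\begin{cases}
m^m,&\text{if $\Lambda=\varnothing$;}\\
\gamma(\lambda_0)^{-m}/m,&\text{if $\Lambda=\left]0,\lambda_0\right]$ with $1\leq\lambda_0<2$;}\\
\gamma(\lambda_0)^{-m},&\text{if $\Lambda=\left]0,\lambda_0\right[$ with $1<\lambda_0<2$;}\\
0,&\text{if $\Lambda=\left]0,2\right[$.}
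\end{cases}
\end{equation}
In each case, $\Sigma(\lambda)<+\infty$ if and only if $\lambda\in\Lambda$. Take $\cA$ from Proposition~\ref{p:sum}. Item (ii) of that proposition gives the assertion on sweeps, and with it $\Lambda(\cA)\subseteq\Lambda$. Item (i) gives $\Lambda\cap\left[1,2\right[\subseteq\Lambda(\cA)$. If $\Lambda\neq\varnothing$, then in particular $1\in\Lambda(\cA)$, and so $\left]0,1\right]\subseteq\Lambda(\cA)$ by Lemma~\ref{l:radius}(ii). Hence $\Lambda(\cA)=\Lambda$.
\end{proof}

\section{The optimal regularity exponent}\label{s:sharp}

We now turn to innately regular collections. Fix $\ell\geq2$ and $\theta\in\left]0,1/2\right]$, and write the points of $X=\RR^{3\ell-4}$ as $x=(p,q,w)$, where
\begin{equation}
p=(p_2,\dots,p_\ell),\qquad q=(q_3,\dots,q_\ell),\qquad w=(w_2,\dots,w_\ell).
\end{equation}
Consider the affine subspaces
\begin{subequations}\label{e:example}
\begin{align}
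A_1&:=\menge{x}{p=0},\\
A_2&:=\menge{x}{p_2=\theta w_2-1,\ q=0},\\
A_k&:=\menge{x}{p_k=\theta w_{k-1}-\theta^2w_k,\ q_k=\theta w_k}\qquad(3\leq k\leq\ell).
\end{align}
\end{subequations}
For $k\geq3$, the sets $A_1$ and $A_k$ together impose $w_k=w_{k-1}/\theta$, which is the source of the growth. The coordinates $q_k$ keep the regularity constant of order $1/\theta$, and they reduce the growth only by a factor of $2$ at each stage.

\begin{lemma}\label{l:kappa}
The collection \eqref{e:example} satisfies $\tau(\cA)\leq1$ and $\kappa(\cA)\leq13/\theta$.
\end{lemma}
\begin{proof}
All the sets except $A_2$ contain $0$, and $A_2$ contains the unit vector with $p_2=-1$. Thus $\tau(\cA)\leq1$.

Put $f_2(x):=p_2-\theta w_2$, and $f_k(x):=p_k-\theta w_{k-1}+\theta^2w_k$ for $k\geq3$. Then $L_i=\ker F_i$, where
\begin{equation}
F_1x:=p,\qquad F_2x:=(f_2(x),q),\qquad F_kx:=(f_k(x),q_k-\theta w_k)\quad(k\geq3).
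\end{equation}
Let $F_Ix:=(F_ix)_{i\in I}$ and $F:=F_{\{1,\dots,\ell\}}$. We have
\begin{equation}\label{e:F}
\norm{F(p,q,0)}=\sqrt2\,\norm{(p,q)}\quad\text{and}\quad
\norm{F(0,0,w)}\leq\theta\sqrt{1+(1+\theta)^2}\,\norm{w}\leq2\theta\norm{w}.
\end{equation}
Hence $\norm{F}\leq\sqrt3$, and so $\norm{F_Ix}\leq\sqrt3\,d_I(x)$. We claim that
\begin{equation}\label{e:claim}
d_I(x)\leq\frac5\theta\norm{F_Ix}\quad\text{for all $I$ and $x$.}
\end{equation}
This will complete the proof, because it yields
\begin{equation}
d_{I\cup J}(x)\leq\frac5\theta\sqrt{\norm{F_Ix}^2+\norm{F_Jx}^2}\leq\frac{5\sqrt6}{\theta}\max\{d_I(x),d_J(x)\}.
\end{equation}

Fix $I$ and $x$, and set $\delta:=\norm{F_Ix}$ and $N:=I\smallsetminus\{1,2\}$. To prove \eqref{e:claim}, it suffices to find $x'=(p',q',w')$ with $F_Ix'=F_Ix$ and $\norm{x'}\leq5\delta/\theta$. Note that $\norm{p}\leq\delta$ if $1\in I$, while $\norm{q}\leq\delta$ and $\norm{(w_k)_{k\in N}}\leq2\delta/\theta$ if $2\in I$. In each case below, unspecified coordinates of $x'$ are zero.

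\emph{Case 1: $1\in I$ and $2\in I$.}
From $\theta w_2=p_2-f_2(x)$ and $\theta w_{k-1}=p_k-f_k(x)+\theta^2w_k$, we get $|w_2|\leq2\delta/\theta$ and $\norm{(w_{k-1})_{k\in N}}\leq3\delta/\theta$. Let $x'$ agree with $x$ in $p$, $q$, $w_2$, and in $w_k$ and $w_{k-1}$ for $k\in N$. No other coordinate occurs in $F_I$, and $\norm{x'}^2\leq(2+17/\theta^2)\delta^2$.

\emph{Case 2: $1\in I$ and $2\notin I$.}
Put $p':=p$. For $k\in N$, taken in decreasing order, put
\begin{equation}
w'_{k-1}:=\theta w'_k+\frac{p_k-f_k(x)}{\theta}\quad\text{and}\quad q'_k:=(q_k-\theta w_k)+\theta w'_k.
\end{equation}
Then $\norm{w'}\leq\theta\norm{w'}+2\delta/\theta$, so $\norm{w'}\leq4\delta/\theta$ and $\norm{q'}\leq5\delta$. Thus $\norm{x'}^2\leq(26+16/\theta^2)\delta^2$.

\emph{Case 3: $1\notin I$ and $2\in I$.}
Put $q':=q$, $w'_k:=w_k$ for $k\in N$, and $p'_k:=f_k(x)-f_k(0,0,w')$ for $k\in I$. By \eqref{e:F}, $\norm{p'}\leq5\delta$. Thus $\norm{x'}^2\leq(26+4/\theta^2)\delta^2$.

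\emph{Case 4: $1\notin I$ and $2\notin I$.}
Put $(p'_k,q'_k):=F_kx$ for $k\in N$. Then $\norm{x'}=\delta$.

In all four cases $F_Ix'=F_Ix$, and $\theta\leq1/2$ gives $\norm{x'}\leq5\delta/\theta$.
\end{proof}

\begin{lemma}\label{l:growth}
The collection \eqref{e:example} satisfies $\rho_\cA(\lambda)\geq2(2\theta)^{1-\ell}$ for every $\lambda\in\left]0,2\right[$.
\end{lemma}
\begin{proof}
Let $\mathcal{S}$ be the set of maps from $X$ to $X$ that leave $K_\lambda$ invariant. It is closed under composition and pointwise limits, and it contains each $P_{A_i}$ by Lemma~\ref{l:radius}(i). The intersections
\begin{subequations}
\begin{align}
A_1\cap A_2&=\menge{x}{p=0,\ q=0,\ w_2=1/\theta},\\
A_1\cap A_k&=\menge{x}{p=0,\ (w_{k-1},q_k,w_k)\in\RR(\theta,\theta,1)}\qquad(k\geq3)
\end{align}
\end{subequations}
are nonempty. By von Neumann's alternating projection theorem (see \cite{BC}), $(P_{A_k}P_{A_1})^n$ converges pointwise to $\Pi_k:=P_{A_1\cap A_k}$. Hence $\Pi_k\in\mathcal{S}$ for $k\in\{2,\dots,\ell\}$.

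Set $\omega_k:=2(2\theta)^{1-k}$ and
\begin{equation}
T_kx:=\big(0,0,(\omega_2,\dots,\omega_k,w_{k+1},\dots,w_\ell)\big).
\end{equation}
We show by induction that $T_k\in\mathcal{S}$. First, $T_2=\Pi_2$. Suppose that $T_k\in\mathcal{S}$ and $k<\ell$. On the range of $T_k$, the map $T_k\Pi_{k+1}$ changes only the coordinate $w_{k+1}$, and it does so according to
\begin{equation}
w_{k+1}\mapsto\frac{\theta\omega_k+w_{k+1}}{1+2\theta^2}.
\end{equation}
This is a contraction of $\RR$ with fixed point $\omega_k/(2\theta)=\omega_{k+1}$. Therefore $(T_k\Pi_{k+1})^nT_k\to T_{k+1}$ pointwise, and $T_{k+1}\in\mathcal{S}$. We conclude that $T_\ell0\in K_\lambda$, whence $\rho_\cA(\lambda)\geq\omega_\ell$.
\end{proof}

\begin{theorem}[main result with innate regularity]\label{t:sharp}
Let $\ell\geq2$.
\begin{enumerate}
\item If $\{L_1,\dots,L_\ell\}$ is innately regular, then
\begin{equation}
(\forall\lambda\in\left]0,2\right[)\quad\rho_\cA(\lambda)\leq\big(4\max\{1,\gamma(\lambda)\}\big)^\ell\,\kappa(\cA)^{\ell-1}\,\tau(\cA).
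\end{equation}
\item For every $\kappa\geq26$, there is a collection $\cA$ of $\ell$ affine subspaces of $\RR^{3\ell-4}$ such that $\kappa(\cA)\leq\kappa$, $\tau(\cA)\leq1$, and
\begin{equation}
(\forall\lambda\in\left]0,2\right[)\quad\rho_\cA(\lambda)\geq2\Big(\frac{\kappa}{26}\Big)^{\ell-1}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i): By Lemma~\ref{l:radius}(ii), we may assume that $\lambda\geq1$. Apply Proposition~\ref{p:upper} with $x_0=0$, $a_n=P_{A_{i_n}}0$, and $\kappa_2=\dots=\kappa_\ell=\kappa(\cA)$.

(ii): Take $\theta:=13/\kappa$ in Lemmas~\ref{l:kappa} and~\ref{l:growth}.
\end{proof}

\section{Consequences and limiting cases}\label{s:final}

\subsection*{Two subspaces}

The number three in Theorem~\ref{t:main}(iii) cannot be lowered.

\begin{proposition}\label{p:two}
If $\cA=\{A_1,A_2\}$, then $\Lambda(\cA)$ is either empty or equal to $]0,2[$.
\end{proposition}
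\begin{proof}
Suppose that $\lambda\in\Lambda(\cA)$. By Fact~\ref{f:BBR}, there are $x,x'\in X$ with $x'=R_{A_1,\lambda}x$ and $x=R_{A_2,\lambda}x'$. Then $u:=x'-x\in L_1^\perp\cap L_2^\perp$. Hence $P_{A_1}$ and $P_{A_2}$ are constant on $E:=x+\RR u$, and their values $x+u/\lambda$ and $x'-u/\lambda$ belong to $E$. Let $\beta$ be the larger of the norms of these two values, and let $\mu\in\left]0,2\right[$. A $\mu$-orbit starting at $x$ stays in $E$ and satisfies $\norm{x_{n+1}}\leq|1-\mu|\norm{x_n}+\mu\beta$, so it is bounded. By Lemma~\ref{l:radius}(iv), $\mu\in\Lambda(\cA)$.
\end{proof}

\subsection*{Over-relaxation in block Kaczmarz methods}

Three affine subspaces of a Euclidean space are the solution sets of three blocks of linear equations, and their $\lambda$-orbits are the runs of the relaxed block Kaczmarz method. These runs are always bounded. Nevertheless, a bound for one parameter gives no dimension-free bound for a larger parameter in $]1,2[$.

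\begin{example}
Let $1\leq\lambda<\mu<2$, and let $m\geq\gamma(\mu)$ be an integer. With $\alpha:=\gamma(\lambda)^{-m}$, Corollary~\ref{c:block} gives a system with three blocks in $3m+3$ unknowns. Every run from $0$ with parameters in $[0,\lambda]$ stays within distance $1+2^{14}\gamma(\lambda)^3$ of the origin, whatever the order. Yet the iterates of each sweep with parameter $\mu$ converge to a point of norm at least $\frac12(\gamma(\mu)/\gamma(\lambda))^m$.
\end{example}

\subsection*{The length of linear trajectories}

G\"unt\"urk and Thao \cite{GT} proved, among other things, that trajectories of relaxed projections onto innately regular \emph{linear} subspaces have finite length when the parameters stay in a compact subset of $]0,2[$. By duality, the optimal exponent in that result is also $\ell-1$.

\begin{corollary}
Suppose that $\{L_1,\dots,L_\ell\}$ is innately regular. Let $\lambda\in\left[1,2\right[$, and let $u_{n+1}=R_{L_{i_n},\lambda_n}u_n$ with $\lambda_n\in[0,\lambda]$. Then
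\begin{equation}\label{e:length}
\sum_\nnn\norm{u_{n+1}-u_n}\leq(4\gamma(\lambda))^\ell\,\kappa(\cA)^{\ell-1}\norm{u_0}.
\end{equation}
For the parallel spaces of the collection in Theorem~\ref{t:sharp}(ii), some trajectory with $\norm{u_0}=1$ and $\lambda_n\equiv1$ has length at least $(\kappa/26)^{\ell-1}$.
\end{corollary}
\begin{proof}
Fix $n$, and for $k<n$ let $a_k\in L_{i_k}^\perp$ satisfy $\norm{a_k}\leq1$. Define $z_n:=0$ and $z_k:=R_{L_{i_k},\lambda_k}z_{k+1}+\lambda_ka_k$ for $k=n-1,\dots,0$. Linear relaxed projectors are self-adjoint, and $u_k-u_{k+1}=\lambda_kP_{L_{i_k}^\perp}u_k$. Hence $\scal{z_k}{u_k}=\scal{z_{k+1}}{u_{k+1}}+\scal{a_k}{u_k-u_{k+1}}$, and so
\begin{equation}\label{e:dual}
\scal{z_0}{u_0}=\sum_{k=0}^{n-1}\scal{a_k}{u_k-u_{k+1}}.
\end{equation}
Choose each $a_k$ so that the $k$th summand equals $\norm{u_k-u_{k+1}}$, and bound $\norm{z_0}$ by Proposition~\ref{p:upper}. This proves \eqref{e:length}.

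For the last assertion, Theorem~\ref{t:sharp}(ii) provides $n$ and indices $i_k$ such that, with $\lambda_k=1$ and $a_k=P_{A_{i_k}}0$, we have $\norm{z_0}\geq(\kappa/26)^{\ell-1}$. Now use \eqref{e:dual} with $u_0:=z_0/\norm{z_0}$.
\end{proof}

\subsection*{Parameters close to 2}

We have not tried to optimize the dependence on $\lambda$ in Theorem~\ref{t:sharp}(i). Like the bound in \cite{BT}, it is polynomial in $1/(2-\lambda)$. Our last example shows that no such growth restriction survives without innate regularity, even when the conclusion of Fact~\ref{f:BT} holds.

\begin{example}[arbitrarily fast growth]
Let $\psi\colon\left[1,2\right[\to\left[0,+\infty\right[$ be nondecreasing. Then there is a collection $\cA$ of three closed affine subspaces, with pairwise regular parallel spaces, such that $\tau(\cA)\leq2$, $\Lambda(\cA)=\left]0,2\right[$, and $\rho_\cA\geq\psi$ on $[1,2[$.
\end{example}
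\begin{proof}
Pick integers $m_1<m_2<\cdots$ with $m_k\geq k+1$ and $2^{m_k-1}\geq\psi(\gamma^{-1}(k+1))$. Apply Proposition~\ref{p:sum} with $\alpha_{m_k}:=(2/k)^{m_k}$ and with all other $\alpha_m$ equal to zero. Since $\alpha_m^{1/m}\to0$, the series $\Sigma(\lambda)$ converges for every $\lambda$. By Proposition~\ref{p:sum}(i) and Lemma~\ref{l:radius}(ii), $\Lambda(\cA)=\left]0,2\right[$. Given $\lambda\in\left[1,2\right[$, choose $k\geq1$ with $k\leq\gamma(\lambda)\leq k+1$. Then Proposition~\ref{p:sum}(iii) gives $\rho_\cA(\lambda)\geq2^{m_k-1}\geq\psi(\lambda)$.
\end{proof}

\end{document}
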